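# Minimum Time Identification in Linear Systems with Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares estimate of the transition matrix of a linear system is well defined only when the Gram matrix of the states is non-singular. Under discrete noise this matrix can remain singular with positive probability. When the transition matrix is zero, estimating that probability is the singularity problem for discrete random matrices.

We determine its worst-case exponential rate over all reachable systems. Suppose the noise is driven by $m$ independent copies of a finitely supported random variable whose largest atom has mass $\beta$. Then the Gram matrix is singular $k$ steps after the earliest possible time with probability at most $(\beta+o(1))^{m+k}$, and $\beta$ cannot be lowered. The bound does not depend on the state dimension, the transition matrix, or the initial state. We also show that a few more observations determine the transition matrix *exactly*. For sign noise of full rank $p$ and a nonzero initial state, $p+2$ transitions suffice with probability $1-e^{-\Omega(p)}$, while $p$ transitions never do. The main tool is an extension of Tikhomirov's theorem to random matrices whose columns are shifted by arbitrary functions of the preceding columns.

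**Keywords:** Unstable Systems; Discrete Noise; Reachability; Exact Identification; Singularity of Random Matrices; Experiment Design

## 1. Introduction

Finite time bounds for least-squares identification are available for stable, marginally stable and explosive linear systems [1–3]. The first bounds for unstable systems are due to Faradonbeh, Tewari and Michailidis [1]. Their setting has two features that [2,3] do not share: the noise may be discrete, and its covariance may be singular as long as the system is reachable. Their estimate involves the inverse of the Gram matrix of the states, which is taken to be non-singular at the outset. Their bounds confirm this for regular transition matrices with no eigenvalue on the unit circle, after a time that depends on the Jordan decomposition and on a quantile of a random series. This leaves a basic question: *how long must one wait before the estimate is defined?*

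Sharp answers are known for the zero transition matrix, where the data form a matrix with independent entries. Following Komlós [4] and Kahn, Komlós and Szemerédi [5], Tikhomirov [6] proved that an $m\times m$ random sign matrix is singular with probability $(1/2+o(1))^m$. Jain, Sah and Sawhney [7] treated all finitely supported laws, and Hu, Song and Wu [8] completed the exact asymptotics. Exponential bounds with a non-optimal base hold for independent entries with different laws, and hence under deterministic shifts [9,10]. All of these results require independent entries, which a trajectory does not provide.

We study the system
$$x(t+1)=A_0x(t)+w(t+1),\qquad x(t)\in\mathbb R^p, \tag{1}$$
with no restriction on the norm or the spectrum of $A_0$. The contributions are (i) the optimal exponential rate for the probability that the Gram matrix is singular, uniformly over all reachable systems of all dimensions, and (ii) exact identification of $A_0$ within a bounded number of further steps, for systems of bounded reachability index.

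Three difficulties arise. First, the noise may enter in only $m<p$ directions. We reduce every reachable system to an $m$-dimensional random matrix whose columns are shifted by *nonlinear* functions of the past. Second, these shifts are arbitrary real vectors. The net arguments of [6–8] need control of the operator norm, and their singular value bounds fail under large shifts [11]. We remove the shifts by a comparison with subspaces spanned by independent points, which develops a counting idea of [5]. Third, the comparison loses an exponential factor, so it needs a superexponential estimate for independent points. We prove one by carrying out Tikhomirov's inversion of randomness [6] modulo powers of a fixed prime. Reduction modulo primes has earlier uses in this subject [9,12].

The results also apply to experiment design. The rank condition of Willems et al. [13] is guaranteed by persistently exciting inputs, and no other input guarantees it for all controllable systems at once [14]. Experiments of minimum length can be designed online [15,16]. We show that for any given system, independent random signs come within a geometrically bounded number of steps of that minimum, without feedback. Concerning (ii), Gamboa and Gassiat [17] showed that a fixed stationary autoregression with finite-alphabet noise is identified exactly after an almost surely finite time. Our bound locates this time up to an additive constant in high dimension, and needs no stationarity.

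Section 2 formulates the problem. Subsections 3.1 and 3.2 treat fully excited and general systems, and Subsection 3.3 treats exact identification. All proofs are in the appendices.

### 1.1 Notations

The transpose of $A$ is $A'$, and $e_1,e_2,\dots$ are the standard basis vectors. The number of nonzero coordinates of $v$ is $|v|_0$, and $v_S$ is its restriction to a set $S$ of coordinates. For an affine subspace $L$, we write $L^\perp$ for the space of vectors orthogonal to all differences of points of $L$. The affine hull is denoted by $\mathrm{aff}$. The distance from $x\in\mathbb R$ to the nearest integer is $\langle x\rangle$.

## 2. Problem Formulation and Preliminaries

One observes $x(0),\dots,x(n)$ generated by (1). The loss $\sum_{t<n}\|x(t+1)-Ax(t)\|_2^2$ has a unique minimizer if and only if
$$V_n=\sum_{t=0}^{n-1}x(t)x(t)'$$
is non-singular. This is impossible before the time
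$$n_0=\begin{cases}p,& x(0)\ne0,\\ p+1,& x(0)=0.\end{cases}$$
The initial state is deterministic. A random initial state independent of the noise is covered by conditioning.

**Assumption 1 (Finite alphabet noise).** We have $w(t)=B\xi(t)$, where $B\in\mathbb R^{p\times m}$ has rank $m$. The coordinates of all the vectors $\xi(t)\in\mathbb R^m$ are independent with a common law $\mu$. The support $\Omega\subset\mathbb R$ of $\mu$ has $s$ points, where $2\le s<\infty$.

We put $\beta=\max_a\mu(a)$. The noise covariance $C$ is a positive multiple of $BB'$, so $m=\mathrm{rank}(C)$. The following is therefore the reachability condition of [1].

**Definition 1 (Reachability).** The system is reachable if $\mathrm{rank}[B,A_0B,\dots,A_0^{\kappa-1}B]=p$ for some $\kappa$. The least such $\kappa$ is its reachability index.

The index is one when $C$ is positive definite. A VAR($\kappa$) model with full rank innovations, written in companion form, has index $\kappa$.

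**Example 1 (Random binary experiments).** Consider a controllable system $x(t+1)=A_xx(t)+A_uu(t)$, with $x(t)\in\mathbb R^p$ and $u(t)\in\mathbb R^m$. Data-driven control with horizon $H$ requires that the vectors
$$\tilde x(t)=[x(t)',u(t)',\dots,u(t+H-1)']'$$
span $\mathbb R^{p+mH}$. This takes at least $p+(m+1)H-1$ input samples. Persistency of excitation of order $p+H$, the sufficient condition of [13], takes at least $(m+1)(p+H)-1$. Corollary 1 below treats inputs with independent uniform $\pm1$ coordinates.

For $v\in\mathbb R^m$ and an affine subspace $L\subset\mathbb R^m$, define
$$\rho(v)=\max_{r\in\mathbb R}\mathbb P(v'\xi(1)=r),\qquad \omega(L)=\mathbb P(\xi(1)\in L).$$
A sequence is *predictable* if its $t$-th term is a function of $\xi(1),\dots,\xi(t-1)$. Constants may depend on $\mu$ throughout. Without loss of generality, $\epsilon>0$ always satisfies $\beta+\epsilon<1$.

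## 3. Main Results

### 3.1 Fully excited systems

We begin with states of the form $y(t)+\xi(t)\in\mathbb R^m$, where $y(t)$ is any predictable sequence. This includes nonlinear and time-varying dynamics, as well as an adversary who tries to keep the data in a hyperplane. The normal vectors of such hyperplanes solve equations of the following type.

**Definition 2.** A *predictable system of $N$ equations* consists of a finite-dimensional real vector space $E$, a fixed linear map $R:E\to\mathbb R^m$, and a predictable sequence of linear functionals $g_t$ on $E$. A vector $z\in E$ is a *solution* if
$$(Rz)'\xi(t)+g_t(z)=0,\qquad t=1,\dots,N.$$

The first lemma handles solutions for which $\rho(Rz)$ is small.

**Lemma 1.** *Let $\gamma>0$, and let $d\ge1$ be an integer with $\dim E\le d\le N+1$. The probability that some nonzero solution satisfies $\rho(Rz)\le\gamma$ is at most*
$$\binom N{d-1}\gamma^{N-d+1}.$$

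The second lemma is the main technical result. It says that solutions with large $\rho(Rz)$ have sparse $Rz$, outside an event whose exponential rate can be made as large as we wish.

**Lemma 2.** *For all $\epsilon,M>0$ and integers $b\ge1$ there are $K,m_0$ with the following property. Let $m\ge m_0$, and consider any predictable system with*
$$N\le bm,\qquad \dim\ker R\le N-m+b.$$
*The probability that some solution satisfies both $|Rz|_0>K$ and $\rho(Rz)\ge(\beta+\epsilon)^m$ is at most $e^{-Mm}$.*

For $m\ge1$ and $k\ge0$, let $P_{m,k}$ be the supremum of
$$\mathbb P\Big(J_0+\mathrm{span}\{y(t)+\xi(t):1\le t\le m-\dim J_0+k\}\ne\mathbb R^m\Big)$$
over all predictable sequences $y(t)$ and all subspaces $J_0\subset\mathbb R^m$ of dimension at most one. The subspace $J_0$ accounts for the initial state.

**Theorem 1.** *For every $\epsilon>0$ there is $c=c(\mu,\epsilon)$ such that, for all $m\ge1$ and $k\ge0$,*
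$$\beta^{m+k}\le P_{m,k}\le c\,(\beta+\epsilon)^{m+k}.$$
*Moreover,*
$$P_{m,k}\le\beta^{k+1}\prod_{j\ge1}(1-\beta^j)^{-1}. \tag{2}$$

Taking $y(t)=0$, $J_0=\{0\}$ and $k=0$ recovers the rate of [6] for sign matrices. Thus no feedback, however large or irregular, can worsen that rate.

### 3.2 General systems

When $m<p$, many steps enlarge the span of the states whatever value the noise takes. The remaining steps behave like a fully excited system of dimension $m$, with nonlinear shifts.

**Lemma 3.** *For every reachable system, every $x(0)$ and every $k\ge0$,*
$$\mathbb P(\det V_{n_0+k}=0)\le P_{m,k}.$$

This leads to the answer to the question in the introduction.

**Theorem 2.** *For every $\epsilon>0$ there is $c=c(\mu,\epsilon)$ such that every reachable system satisfying Assumption 1 obeys*
$$\mathbb P(\det V_{n_0+k}=0)\le c\,(\beta+\epsilon)^{m+k}$$
*for every initial state and every $k\ge0$. Conversely, for all $p>m\ge1$ there are a reachable system and an initial state for which this probability is at least $\beta^{m+k+1}$ for every $k\ge0$.*

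An additional noise channel is therefore worth the same as an additional observation, and the state dimension matters only through $n_0$.

**Remark 1.** Theorem 2 allows eigenvalues on the unit circle. It also allows irregular matrices, which have an explosive eigenvalue of geometric multiplicity greater than one. The inconsistency of least squares in the irregular case [3,18] is thus not caused by singularity of $V_n$ itself.

**Corollary 1.** *In Example 1, let the input coordinates be independent and uniform on $\{-1,1\}$. Then $\tilde x(0),\dots,\tilde x(p+mH+k-1)$ span $\mathbb R^{p+mH}$ with probability at least $1-c\,(1/2+\epsilon)^{m+k}$, where $c$ depends only on $\epsilon$.*

This experiment is only $k$ samples longer than the shortest possible one.

### 3.3 Exact identification

Suppose now that $B$ and $\Omega$ are known. The transition matrices compatible with the data form the set
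$$\mathcal A_n=\{A\in\mathbb R^{p\times p}:\ x(t+1)-Ax(t)\in B\Omega^m\text{ for }0\le t<n\}.$$
It always contains $A_0$. If $\mathcal A_n=\{A_0\}$, the data determine the transition matrix without error.

**Theorem 3.** *For $n\le n_0$, the set $\mathcal A_n$ is never a singleton. On the other hand, for every $\kappa\ge1$ there are $c_1,c_2>0$, depending only on $\mu$ and $\kappa$, with the following property. If the reachability index is at most $\kappa$ and*
$$n\ge n_0+\kappa+\left\lfloor\frac{\kappa\log s}{\log(1/\beta)}\right\rfloor, \tag{3}$$
*then*
$$\mathbb P(\mathcal A_n\ne\{A_0\})\le c_1e^{-c_2m}.$$

For uniform $\mu$, condition (3) reads $n\ge n_0+2\kappa$. In particular, under sign noise of full rank, the first time of exact identification is $n_0+1$ or $n_0+2$ with probability at least $1-c_1e^{-c_2p}$. This holds for every real matrix $A_0$, including those for which least squares is inconsistent.

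## 4. Concluding Remarks

For reachable systems with finite alphabet noise, we found the worst-case exponential rate of the probability that the least-squares estimate is undefined. It depends only on the largest atom of the noise, the rank of its covariance, and the number of extra observations. For a bounded reachability index, a bounded number of further observations determines the transition matrix exactly.

These are statements about exact data. They do not bound the condition number of $V_n$, and accurate estimation under degenerate Gaussian noise can take exponentially long [19]. The constants $c,c_1,c_2$ are not explicit, and we give no efficient algorithm for finding the element of $\mathcal A_n$. We also leave open whether $n_0+1$ transitions already suffice in Theorem 3, and whether Theorem 2 extends to laws with infinitely many atoms.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

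Let $E_t$ be the space of solutions of the first $t$ equations, with $E_0=E$. Call step $t$ a *stall* if $E_t=E_{t-1}$ and $E_{t-1}$ contains a nonzero $z$ with $\rho(Rz)\le\gamma$. Such a $z$ can be selected from the past, and a stall forces it to satisfy equation $t$. So a stall has conditional probability at most $\gamma$ given the past.

On the event in the lemma, every $E_t$ contains such a $z$, and the dimension drops at most $d-1$ times. Hence there are at least $N-d+1$ stalls. A union bound over their positions gives the result. ∎

### A.2 Proof of Lemma 2

We use three propositions, proved in Appendix B. The first collects two classical facts: Odlyzko's bound [20] and the Erdős–Littlewood–Offord inequality. From here on, $\xi(0)$ is an additional independent copy of $\xi(1)$.

**Proposition 1.** *Every affine subspace $L$ satisfies $\omega(L)\le\beta^{m-\dim L}$. There is a constant $c_\mu$ such that $\rho(v)\le\min\{\beta,\ c_\mu|v|_0^{-1/2}\}$ for all $v\ne0$.*

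Call an affine subspace $L\subset\mathbb R^m$ a *core* if $\omega(L)>0$ and every nonempty affine subspace $L_1\subset L$ satisfies
$$\omega(L_1)\le e^{-(\dim L-\dim L_1)/m}\,\omega(L).$$

**Proposition 2.** *For every $v\neq0$ there is a core $L$ with $v\in L^\perp$ and $\rho(v)\le e\,\omega(L)$. Every core $L$ of dimension $h$ satisfies*
$$\omega(L)^{h+1}\le(2e)^m\,\mathbb P\big(\mathrm{aff}\{\xi(0),\dots,\xi(h)\}=L\big).$$

Call $L$ *$(\epsilon,K)$-exceptional* if $\omega(L)\ge(\beta+\epsilon)^m$ and $L^\perp$ contains a vector $v$ with $|v|_0>K$.

**Proposition 3.** *For all $\epsilon,M>0$ there is $K$ such that the following holds for all large $m$ and all $0\le h<m$. The probability that $\mathrm{aff}\{\xi(0),\dots,\xi(h)\}$ has dimension $h$ and is $(\epsilon,K)$-exceptional is at most $e^{-Mm}$.*

Take $K$ from Proposition 3 with parameters $\epsilon/2$ and $M_1$, where $M_1$ is chosen below. Let $\mathcal L$ be the family of $(\epsilon/2,K)$-exceptional cores. It is finite, since by Proposition 2 each core is spanned by points of $\Omega^m$.

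Suppose that $z$ is a solution as in the lemma. Apply Proposition 2 to $v=Rz$. For large $m$, the resulting core $L$ belongs to $\mathcal L$, and
$$z\in R^{-1}(L^\perp),\qquad \rho(Rz)\le e\,\omega(L). \tag{4}$$

Fix $L\in\mathcal L$ and let $h=\dim L<m$. By Proposition 1 we have $(\beta+\epsilon/2)^m\le\beta^{m-h}$, so $h\ge b$ for large $m$. Further,
$$\dim R^{-1}(L^\perp)\le\dim\ker R+m-h\le N+b-h.$$
Apply Lemma 1 on the subspace $R^{-1}(L^\perp)$ with $d=N+b-h$, which lies between $1$ and $N$. Since $\omega(L)\ge\beta^m$, the probability that a nonzero solution satisfies (4) is at most
$$2^N\big(e\,\omega(L)\big)^{h-b+1}\le(2/\beta)^{bm}e^m\,\omega(L)^{h+1}.$$

This bound no longer involves the functionals $g_t$. Sum it over $\mathcal L$, using Proposition 2 and then Proposition 3 for each $h$. The total is at most
$$(2/\beta)^{bm}(2e^2)^m\,m\,e^{-M_1m}.$$
This is at most $e^{-Mm}$ if $M_1$ is large enough in terms of $M$, $b$ and $\beta$. ∎

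### A.3 Proof of Theorem 1

For the lower bound, take $a$ with $\mu(a)=\beta$, and let $J_0=\{0\}$ and $y(t)=-ae_1$. The first coordinates of all $m+k$ vectors vanish with probability $\beta^{m+k}$.

For the upper bounds, let $E=J_0^\perp$, $d=\dim E$ and $N=d+k$. Let $R$ be the inclusion map and $g_t(z)=z'y(t)$. We must bound the probability that a nonzero solution exists. We may assume $d\ge1$.

*Proof of (2).* With $E_t$ as in A.1, call step $t$ *idle* if $E_t=E_{t-1}\ne\{0\}$. If $\dim E_{t-1}=j$, an idle step forces $\xi(t)$ into a given affine subspace of codimension $j$. This has conditional probability at most $\beta^j$.

If $E_N\ne\{0\}$, there are at least $k+1$ idle steps. Let $j_1\ge\dots\ge j_{k+1}\ge1$ be the dimensions at the first $k+1$ of them. These numbers determine the times, since the $i$-th idle step is step $i+d-j_i$. The probability is therefore at most
$$\sum_{j_1\ge\dots\ge j_{k+1}\ge1}\beta^{j_1+\dots+j_{k+1}}=\beta^{k+1}\prod_{j=1}^{k+1}(1-\beta^j)^{-1}.$$

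*Proof of the main bound.* Choose an integer $b\ge2$ with $\beta^{b-1}\le(\beta+\epsilon)^b$. If $k\ge(b-1)m$, then $\beta^k\le(\beta+\epsilon)^{m+k}$, so (2) suffices. It also suffices for bounded $m$, after enlarging $c$.

Assume therefore that $m$ is large and $m+k<bm$. Take $K$ from Lemma 2 with parameters $\epsilon/2$, $M=b\log(1/\beta)$ and $b$. Put $\gamma=(\beta+\epsilon/2)^m$. Every nonzero solution $z$ falls into one of three classes.

1. $|z|_0\le K$. Apply Lemma 1 with threshold $\beta$ to the vectors of $E$ supported on each set of $K$ coordinates. Since $N\ge m+k-1$, the probability is at most $(bm^2)^K\beta^{m+k-K}$.
2. $\rho(z)\le\gamma$. By Lemma 1, the probability is at most $\binom N{k+1}\gamma^{k+1}\le(bm\gamma)^{k+1}\le(\beta+\epsilon)^{m(k+1)}$.
3. $|z|_0>K$ and $\rho(z)>\gamma$. By Lemma 2, the probability is at most $\beta^{bm}$.

For large $m$, each of the three bounds is at most $(\beta+\epsilon)^{m+k}$. ∎

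### A.4 Proof of Lemma 3

The invariant subspace argument below is related to those used for deterministic inputs in [15,21]. Define
$$S_t=\mathrm{span}\{x(0),\dots,x(t)\},\qquad J_t=\{u\in\mathbb R^m:Bu\in S_t\}.$$
Since $B$ is injective, $\dim J_0\le1$. Call step $t\ge1$ *critical* if $A_0x(t-1)\in S_{t-1}+B\mathbb R^m$. This property is determined before $\xi(t)$ is drawn. We record three facts.

(a) At a non-critical step, $x(t)\notin S_{t-1}+B\mathbb R^m$. Hence $S_t\ne S_{t-1}$ and $J_t=J_{t-1}$. In particular, at most $p$ steps are non-critical.

(b) At a critical step, let $y$ be the vector of least norm with $A_0x(t-1)-By\in S_{t-1}$. Then
$$S_t=S_{t-1}+\mathrm{span}\{B(y+\xi(t))\},\qquad J_t=J_{t-1}+\mathrm{span}\{y+\xi(t)\}.$$

(c) If step $t$ is critical and $J_{t-1}=\mathbb R^m$, then $S_{t-1}=\mathbb R^p$. Indeed, in this case $B\mathbb R^m\subset S_{t-1}$. So $A_0x(j)\in S_{t-1}$ holds for $j\le t-2$ by (1), and for $j=t-1$ by criticality. Thus $S_{t-1}$ is an $A_0$-invariant subspace containing $B\mathbb R^m$, and reachability applies.

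Suppose that $V_{n_0+k}$ is singular. Then $\dim S_{n_0+k-1}\le p-1$, while $\dim S_0=p+1-n_0$. So at least $k+1$ steps satisfy $S_t=S_{t-1}\ne\mathbb R^p$. By (a) and (c), each of them is critical and satisfies $J_t=J_{t-1}\ne\mathbb R^m$. Reaching $J_t=\mathbb R^m$ also takes $m-\dim J_0$ critical steps at which $J_t$ grows. Hence $J_t\ne\mathbb R^m$ after the first $m-\dim J_0+k$ critical steps.

Now generate the noise from two independent copies $\zeta$ and $\zeta^*$ of the sequence $\xi$. At each step use the next unused term of $\zeta$ if the step is critical, and the next unused term of $\zeta^*$ otherwise. Since criticality is predictable, the resulting noise has the correct law. Condition on all of $\zeta^*$. The vector $y$ of the $i$-th critical step is then a function of $\zeta(1),\dots,\zeta(i-1)$. By (a) and (b), the event of the previous paragraph has conditional probability at most $P_{m,k}$. ∎

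### A.5 Proof of Theorem 2

The upper bound follows from Lemma 3 and Theorem 1.

For the converse, take $a$ with $\mu(a)=\beta$, and let
$$B=[I_m,0]',\qquad A_0=\sum_{j=m}^{p-1}e_{j+1}e_j',\qquad x(0)=a[1,\dots,1]'.$$
This system is reachable. For $m\le j\le p$, the coordinate $x_j(t)$ equals $\xi_m(t-j+m)$ if $t-j+m\ge1$, and equals $a$ otherwise. With probability $\beta^{m+k+1}$ we have $\xi_m(1)=\dots=\xi_m(m+k+1)=a$. In that case $x_{p-1}(t)=x_p(t)$ for all $t\le p+k$. Since $n_0\le p+1$, the matrix $V_{n_0+k}$ is then singular. ∎

### A.6 Proof of Corollary 1

The vectors $\tilde x(t)$ follow a system of the form (1) in dimension $p+mH$, with $B=[0,I_m]'$ and $\xi(t+1)=u(t+H)$. This system is reachable: by controllability, the inputs can steer $x$ from zero to any value, and the next $H$ inputs are then free. Its initial state is nonzero and independent of its noise. Condition on that state and apply Theorem 2 with $\beta=1/2$. ∎

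### A.7 Proof of Theorem 3

The sets $\mathcal A_n$ decrease with $n$. So it suffices to consider $n=n_0$ for the first claim, and equality in (3) for the second.

If $V_{n_0}v=0$ for some $v\ne0$, then $A_0+e_1v'\in\mathcal A_{n_0}$. Otherwise the nonzero vectors among $x(0),\dots,x(n_0-1)$ form a basis of $\mathbb R^p$. Every assignment of residuals in $B\Omega^m$ to these $p$ transitions is then produced by some $A$. This proves the first claim.

For the second claim we may assume that $m$ is large. Write $n=n_0+\kappa-1+k$, so that $k\ge1$ and $s^\kappa\beta^k<1$. Since $m\le p\le\kappa m$, we have $m\le n\le\kappa m+O(1)$. Choose $\epsilon$ with $s^\kappa(\beta+\epsilon)^k<1$. Take $K$ from Lemma 2 with this $\epsilon$, with $M=\log(2s^\kappa)$, and with $b=\kappa+1$.

If $\mathcal A_n\ne\{A_0\}$, there are $i\le m$ and $v\in\mathbb R^p\setminus\{0\}$ such that
$$\xi_i(t+1)-v'x(t)\in\Omega,\qquad 0\le t<n. \tag{5}$$
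Indeed, if $V_n$ is singular, take $v$ in its kernel. Otherwise the states span $\mathbb R^p$, so any other element of $\mathcal A_n$ has the form $A_0+BD$. Take $v'$ to be a nonzero row of $D$, with index $i$.

Let $R_j=B'(A_0')^j$. Then
$$v'x(t)=v'A_0^tx(0)+\sum_{j=0}^{t-1}(R_jv)'\xi(t-j), \tag{6}$$
and the map $v\mapsto(R_0v,\dots,R_{\kappa-1}v)$ is injective. For a set $S$ of coordinates, let $E(S,j)$ be the space of all $v$ such that $R_0v,\dots,R_{j-1}v$ are supported in $S$.

Start from $S=\{i\}$ and add the supports of $R_0v,\dots,R_{\kappa-1}v$ in turn, stopping before any one that would add more than $K$ new coordinates. This gives a set $S\ni i$ with $|S|\le1+\kappa K$ for which one of the following holds:

- (I) for some $j<\kappa$, we have $v\in E(S,j)$ and $|(R_jv)_{S^c}|_0>K$;
- (II) $v\in E(S,\kappa)$.

The number of triples $(i,S,j)$ is polynomial in $m$. It therefore suffices to prove an exponential bound for each fixed triple.

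*Case (I).* Condition on the coordinates in $S$ of all the vectors $\xi(1),\dots,\xi(n)$. The remaining noise has dimension $\bar m=m-|S|$. Fix $a_0,\dots,a_{n-1}\in\Omega$ as the values in (5), and put $u_t=\xi_i(t+1)-a_t$. Since $i\in S$, the numbers $u_t$ are now constants. Define
$$E=\{(v,\lambda)\in E(S,j)\times\mathbb R:\ v'x(0)=\lambda u_0\},\qquad R(v,\lambda)=(R_jv)_{S^c}.$$
Then $\dim E\le n_0$. With $N=n-\kappa=n_0-1+k$, consider the equations
$$v'x(t+j)-\lambda u_{t+j}=0,\qquad t=1,\dots,N.$$
In the expansion (6) of $v'x(t+j)$, the noise after time $t$ enters only through coordinates in $S$. So these equations form a predictable system for the noise $\xi(t)_{S^c}$, with the map $R$ above.

If $(v,\lambda)\in\ker R$, then $B'v$ is supported in $S$. Since $B'$ is onto, $\dim\ker R\le p-\bar m+1\le N-\bar m+1$. Also $N\le b\bar m$ for large $m$. Hence Lemma 2 applies in dimension $\bar m$.

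A vector $v$ as in (I) gives the solution $(v,1)$, with $|R(v,1)|_0>K$. We use Lemma 2 when $\rho(R(v,1))\ge(\beta+\epsilon)^{\bar m}$, and Lemma 1 with $d=n_0$ otherwise. Summing over the $s^n$ choices of $(a_t)$, the probability of case (I) is at most
$$s^n\Big(e^{-M\bar m}+N^k(\beta+\epsilon)^{k\bar m}\Big).$$
Since $n\le\kappa\bar m+O(1)$, this is exponentially small by the choice of $M$ and $\epsilon$.

*Case (II).* The space $E=E(S,\kappa)$ has dimension at most $d=\kappa(1+\kappa K)$. For $v\ne0$, let $j(v)<\kappa$ be the first index with $R_{j(v)}v\ne0$. Put $n_1=\lfloor n/2\rfloor$.

For each $j<\kappa$, the equations $v'x(t+j)=0$, $1\le t\le n_1-\kappa$, form a predictable system on $E\cap E(\emptyset,j)$ with $R=R_j$. Apply Lemma 1 with $\gamma=\beta$. Outside an event of probability $\kappa n^d\beta^{n_1-\kappa-d}$, no nonzero $v\in E$ is orthogonal to all of $x(0),\dots,x(n_1-1)$.

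In that case, $v\in E$ is determined by the values $v'x(t)$ at some set of at most $d$ times $t<n_1$. So at most $s^d$ vectors of $E$ satisfy (5) for all $t<n_1$. These candidates are functions of $\xi(1),\dots,\xi(n_1)$. Condition on this noise and fix a candidate $v\ne0$.

Split the remaining noise into disjoint blocks of the form $\xi(t-\kappa+1),\dots,\xi(t+1)$. Given the noise before a block, (6) shows that $v'x(t)\ne0$ with probability at least $1-\beta$. If $v'x(t)>0$, then (5) fails when $\xi_i(t+1)=\min\Omega$. If $v'x(t)<0$, it fails when $\xi_i(t+1)=\max\Omega$. So the probability that some nonzero candidate survives all blocks is at most
$$s^d\Big(1-(1-\beta)\min_{a\in\Omega}\mu(a)\Big)^{\lfloor n/(2\kappa+2)\rfloor}.$$
Since $n\ge m$, both bounds in case (II) are exponentially small. ∎

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

On $L$, some $\dim L$ coordinates determine all the others. Conditioning on them gives the first claim, and hence $\rho(v)\le\beta$.

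Fix distinct $a_*,a^*\in\Omega$, and put $\Delta=a^*-a_*$ and $c_0=8\mu(a_*)\mu(a^*)$. Expanding the square and using $1-\cos2\pi x\ge8\langle x\rangle^2$ gives, for any real numbers $x_a$,
$$\Big|\sum_{a\in\Omega}\mu(a)e^{2\pi\mathrm i x_a}\Big|\le\exp\big(-c_0\langle x_{a^*}-x_{a_*}\rangle^2\big). \tag{7}$$
Let $K=|v|_0$. By (7) and the arithmetic–geometric mean inequality,
$$\big|\mathbb E\,e^{2\pi\mathrm i\theta v'\xi(1)}\big|\le\frac1K\sum_{j:\,v_j\ne0}\exp\big(-c_0K\langle\theta\Delta v_j\rangle^2\big).$$
Every atom of $v'\xi(1)$ is bounded by the limiting average of the right side over $\theta\in[-T,T]$ as $T\to\infty$. This average equals $\int_{-1/2}^{1/2}e^{-c_0Kx^2}dx$, which is at most $c_\mu K^{-1/2}$ for $c_\mu=(\pi/c_0)^{1/2}$. ∎

### B.2 Proof of Proposition 2

Take an affine hyperplane with normal $v$ and mass $\rho(v)$. Among its nonempty affine subspaces, let $L$ maximize $\omega(L)e^{-\dim L/m}$. This quantity takes finitely many values, so a maximizer exists. It is a core, and comparison with the hyperplane gives $\omega(L)\ge\rho(v)/e$.

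Now let $L$ be any core of dimension $h$. Require successively that each $\xi(j)$ lie in $L$ and outside the affine hull of its predecessors. By the definition of a core, this has probability at least
$$\omega(L)^{h+1}\prod_{j=1}^h(1-e^{-j/m})\ge\omega(L)^{h+1}\prod_{j=1}^m\frac j{2m}\ge\omega(L)^{h+1}(2e)^{-m}.\qquad∎$$

### B.3 Proof of Proposition 3

We first state the case of hyperplanes, which is proved in B.4.

**Proposition 4.** *For all $\epsilon,M>0$ there is $K$ such that the following holds for all large $m$. The probability that $\mathrm{aff}\{\xi(0),\dots,\xi(m-1)\}$ is a hyperplane whose normal $v$ satisfies $|v|_0>K$ and $\rho(v)\ge(\beta+\epsilon)^m$ is at most $e^{-Mm}$.*

Suppose that $L=\mathrm{aff}\{\xi(0),\dots,\xi(h)\}$ has dimension $h$ and is $(\epsilon,K)$-exceptional. By Proposition 1 we have $h\ge\alpha m$, where $\alpha=\log(1+\epsilon/\beta)/\log(1/\beta)$.

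Choose a set $I$ of $h$ coordinates that parametrize $L$. For $j\notin I$, let $v^j\in L^\perp$ be the vector supported in $I\cup\{j\}$ whose $j$-th coordinate is one. These vectors form a basis of $L^\perp$. The projections of the $h+1$ points to the coordinates $I\cup\{j\}$ span a hyperplane with normal $v^j$. On $L$, the other $m-h-1$ coordinates are determined by those in $I$. Hence $\omega(L)\le\rho(v^j)\beta^{m-h-1}$, which gives
$$\rho(v^j)\ge(\beta+\epsilon)^{h+1}.$$

Apply Proposition 4 in dimension $h+1$ with rate $(M+2)/\alpha$, and call its constant $K_1$. Take a union bound over all sets of $h+1$ coordinates. Outside an event of probability $2^me^{-(M+2)m}$, every $v^j$ satisfies $|v^j|_0\le K_1$.

Since $L$ is exceptional, the supports of the $v^j$ together cover more than $K$ coordinates. Adding them one at a time, we find a subfamily whose supports have a union $S$ with $K<|S|\le K+K_1$. A generic linear combination $v$ of this subfamily has support exactly $S$. It satisfies $\rho(v)\le c_\mu K^{-1/2}$, and
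$$v'\xi(t)-v'\xi(0)=0,\qquad t=1,\dots,h.$$

Choose $K$ so that $(c_\mu K^{-1/2})^\alpha\le e^{-M-1}$. Condition on $\xi(0)$, apply Lemma 1 with $E=\mathbb R^S$, and sum over $S$. The probability that such a $v$ exists is at most
$$(m+1)^{2(K+K_1)}\big(c_\mu K^{-1/2}\big)^{\alpha m-K-K_1}.$$
For large $m$, the two error terms add up to at most $e^{-Mm}$. ∎

### B.4 Proof of Proposition 4

We use Cassels' embedding theorem [22]: *if $F$ is a finitely generated field extension of $\mathbb Q$ and $\Sigma\subset F\setminus\{0\}$ is finite, then for infinitely many primes $\ell$ there is a field embedding of $F$ into $\mathbb Q_\ell$ that maps every element of $\Sigma$ to a unit of $\mathbb Z_\ell$.* For an integer alphabet, every sufficiently large prime will do.

Choose $K$ with $c_\mu K^{-1/2}\le e^{-M-2}/2$. Let $F=\mathbb Q(\Omega)$. Let $\Sigma$ consist of the nonzero elements of $\Omega$ and all nonzero determinants of order at most $K$ with entries in $\Omega-\Omega$. Fix a prime $\ell\ge2e^{M+2}$ and an embedding as in the theorem. Then $\Omega\subset\mathbb Z_\ell$, and differences of distinct elements of $\Omega$ are units.

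For a power $q$ of $\ell$, and a vector $v$ over $\mathbb Z_\ell$ or $\mathbb Z/q\mathbb Z$, define
$$\rho_q(v)=\max_r\mathbb P\big(v'\xi(1)\equiv r \pmod q\big).$$
The following counting estimate is proved in B.5.

**Proposition 5.** *Fix $\ell$ and the embedding as above, and let $\epsilon,M_1>0$. For all large $m$ and every power $q$ of $\ell$ with $\ell\le q\le(\beta+\epsilon)^{-m}$, at most $e^{-M_1m}q^m$ vectors $v\in(\mathbb Z/q\mathbb Z)^m$ have at least $\sqrt m$ unit coordinates and satisfy $\rho_q(v)>3/q$.*

Let $W$ be the $(m-1)\times m$ matrix with rows $(\xi(t)-\xi(0))'$. Conditioning on $\xi(0)$ shows that every fixed $v$ satisfies
$$\mathbb P\big(Wv\equiv0\pmod q\big)\le\rho_q(v)^{m-1}. \tag{8}$$

On the event in Proposition 4, the kernel of $W$ is a line, spanned by a vector $v\in F^m$. Divide $v$ by a coordinate of largest $\ell$-adic absolute value. Then $v\in\mathbb Z_\ell^m$, and the set $U$ of its unit coordinates is nonempty. We distinguish three cases.

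*Case $|U|\le K$.* The columns of $W$ indexed by $U$ are dependent modulo $\ell$. So none of their minors of order $|U|$ is a unit. By the choice of $\Sigma$, all these minors vanish, and the columns are dependent over $F$. Since the kernel is a line, $v$ is supported in $U$. This contradicts $|v|_0>K$, so this case does not occur.

*Case $K<|U|<\sqrt m$.* The argument of B.1, with Fourier inversion on $\mathbb Z/\ell\mathbb Z$, gives
$$\rho_\ell(v)\le\frac1\ell\sum_{\theta=0}^{\ell-1}e^{-c_0K\langle\theta/\ell\rangle^2}\le\frac1\ell+c_\mu K^{-1/2}\le e^{-M-2}.$$
There are at most $(m\ell)^{\sqrt m}$ possible residues of $v$ modulo $\ell$. By (8), this case has probability at most $(m\ell)^{\sqrt m}e^{-(M+2)(m-1)}$.

*Case $|U|\ge\sqrt m$.* Equality in $F$ implies congruence, so $\rho_q(v)\ge\rho(v)>0$ for every $q$. Hence there is a smallest power $q$ of $\ell$ with $\rho_q(v)>3/q$. Since $\rho_1(v)=1$, we have $q\ge\ell$. By minimality,
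$$(\beta+\epsilon)^m\le\rho(v)\le\rho_q(v)\le\rho_{q/\ell}(v)\le3\ell/q.$$
In particular, $q\le(\beta+\epsilon/2)^{-m}$ for large $m$. Apply Proposition 5 with $\epsilon/2$ to count the possible residues of $v$ modulo $q$, and apply (8) to each of them. Summing over the powers $q\le\beta^{-m}$ of $\ell$, this case has probability at most
$$\sum_q e^{-M_1m}q^m(3\ell/q)^{m-1}\le2e^{-M_1m}(3\ell/\beta)^m.$$

The constant $M_1$ may be chosen after $\ell$. Taking $M_1=M+1+\log(3\ell/\beta)$ completes the proof. ∎

### B.5 Proof of Proposition 5

The use of random coefficients, the backward path below, and the subsequent $\ell_2$ improvement follow the strategy of [6].

Let $v_1,\dots,v_m$ be independent and uniform on $G=\mathbb Z/q\mathbb Z$. All probabilities in this proof refer to these variables. Define functions on $G$ by
$$f_0=q\,\mathbf 1_{\{0\}},\qquad f_j(r)=\sum_{a\in\Omega}\mu(a)f_{j-1}(r-av_j).$$
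Each $f_j$ is nonnegative with average one. The maxima $\max f_j$ do not increase with $j$, and $\max f_m=q\rho_q(v)$.

Fix $0<\eta<1/4$ with $\beta^{1-4\eta}\le\beta+\epsilon$, and put
$$\nu=\lfloor\eta m\rfloor,\qquad m_1=m-3\nu,\qquad m_2=m-2\nu.$$
Then $q\beta^{m-4\nu}\le1$ and $q\le\beta^{-m}$. Let $\mathcal U$ be the event that $v_j$ is a unit for $m_1<j\le m_1+\lceil\sqrt m\rceil$. For large $m$, these indices do not exceed $m_2$. Since $\rho_q$ is symmetric in the coordinates, the proportion we must bound is at most
$$2^m\,\mathbb P\big(\mathcal U\cap\{\max f_m>3\}\big). \tag{9}$$

**Claim.** *Let $0\le j_0<j_1\le m$ and $T,\delta>0$. Let $\mathcal G$ be the event that $|\{f_j>T\}|\le\delta q$ for all $j_0\le j<j_1$. Then*
$$\mathbb P\Big(\mathcal G\cap\big\{\max f_{j_1}>T+\beta^{j_1-j_0-\nu}\max f_{j_0}\big\}\Big)\le(2s/\beta)^m(s\delta)^\nu.$$

To prove the claim, suppose the event occurs, and let $r_{j_1}$ maximize $f_{j_1}$. Going backwards, choose $a_j\in\Omega$ to maximize $f_{j-1}(r_j-a_jv_j)$, and set $r_{j-1}=r_j-a_jv_j$. The excess $f_j(r_j)-T$ is then positive and does not increase with $j$.

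Call $j$ a *collision* if
$$f_{j-1}\big(r_{j-1}+(a_j-a)v_j\big)>T\quad\text{for some }a\in\Omega\setminus\{a_j\}.$$
If $j$ is not a collision, the recursion gives $f_j(r_j)-T\le\beta\,(f_{j-1}(r_{j-1})-T)$. So there must be at least $\nu$ collisions.

Now fix $r_{j_0}$, the sequence $(a_j)$, and a set of $\nu$ indices. There are at most $qs^m2^m\le(2s/\beta)^m$ such choices. For a fixed choice, both $r_{j-1}$ and $f_{j-1}$ are functions of $v_1,\dots,v_{j-1}$. Each $a_j-a$ is a unit, so $(a_j-a)v_j$ is uniform on $G$. Whenever $|\{f_{j-1}>T\}|\le\delta q$, a collision at $j$ therefore has conditional probability at most $s\delta$. Multiplying these bounds and summing over the choices proves the claim.

Let $Q>3$ be a large constant, chosen below. We proceed in three stages.

*Stage 1: a bounded maximum.* Apply the claim with $j_0=0$, $j_1=m_1$, $T=Q$ and $\delta=1/Q$. The event $\mathcal G$ is certain, by Markov's inequality. So outside an event of probability $(2s/\beta)^m(s/Q)^\nu$,
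$$\max f_{m_1}\le Q+q\beta^{m-4\nu}\le Q+1. \tag{10}$$

*Stage 2: few large values.* Let $\theta\in G\setminus\{0\}$ have additive order $o$. Modulo one, $\theta\Delta v_j/q$ is uniform on the multiples of $1/o$, and it is nonzero when $v_j$ is a unit. Consider the property
$$\langle\theta\Delta v_j/q\rangle\ge1/Q\quad\text{for at least }\sqrt m\text{ indices }j\in(m_1,m_2]. \tag{11}$$
If $o\le Q$, then (11) holds on $\mathcal U$. If $o>Q$, each index violates the inequality with probability at most $3/Q$, independently of the others. So on $\mathcal U$, property (11) holds for all $\theta\ne0$, outside an event of probability $(2/\beta)^m(3/Q)^{\nu-\sqrt m}$.

Suppose that (10) holds and that (11) holds for all $\theta\neq0$. By (7), the Fourier coefficients satisfy
$$|\hat f_j(\theta)|\le e^{-c_0\sqrt m/Q^2}|\hat f_{m_1}(\theta)|,\qquad \theta\ne0,\quad j\ge m_2.$$
The average of $f_{m_1}^2$ is at most $Q+1$. Parseval's identity then gives, for all $j\ge m_2$,
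$$\frac{|\{f_j>2\}|}q\le\frac1q\sum_{r\in G}(f_j(r)-1)^2\le\delta_m,\qquad \delta_m=(Q+1)e^{-2c_0\sqrt m/Q^2}.$$

*Stage 3: removing the large values.* Apply the claim with $j_0=m_2$, $j_1=m$, $T=2$ and $\delta=\delta_m$. Outside a further event of probability $(2s/\beta)^m(s\delta_m)^\nu$, we get for large $m$
$$\max f_m\le2+\beta^\nu(Q+1)\le3.$$

Combining the three stages, (9) is at most
$$(4s/\beta)^m\Big[(s/Q)^\nu+(3/Q)^{\nu-\sqrt m}+(s\delta_m)^\nu\Big].$$
Choose $Q$ large in terms of $M_1$, $\eta$, $s$ and $\beta$. Since $\delta_m\to0$, the bound is at most $e^{-M_1m}$ for all large $m$, uniformly in $q$. ∎
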